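# The Derivative of the Pseudoinverse by the Product Rule, and the Separation of Variables in Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A(\alpha)$ be a differentiable real matrix function of constant, not necessarily full, rank on an open set. Golub and Pereyra showed that its pseudoinverse $A^+(\alpha)$ is differentiable, and gave a formula for the derivative. We obtain both assertions from one local identity. If $FG$ is a full rank factorization of $A$ at a single point, then near that point

$$A^+=A^TF\,(GA^TAA^TF)^{-1}\,GA^T,$$

with $F$ and $G$ constant. The product rule applied to this identity gives the three terms of their formula. No perturbation bounds, singular values, derivatives of projectors, or preliminary continuity of $A^+$ are needed. We also deduce their variable projection theorem under its original hypotheses.

## 1. Introduction

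Many models used in data fitting are linear combinations of functions that depend nonlinearly on some parameters. Fitting such a model to a vector $y\in\mathbb R^m$ means minimizing

$$r(a,\alpha)=\|y-\Phi(\alpha)g(a)\|^2,\qquad a\in\mathbb R^s,\quad \alpha\in\Omega,\tag{1.1}$$

where $\Omega\subset\mathbb R^k$ is open, $\Phi(\alpha)$ is an $m\times n$ matrix, and $g(a)\in\mathbb R^n$. Golub and Pereyra [4] eliminated $a$ by means of the pseudoinverse of $\Phi(\alpha)$. Their central result is a formula for the derivative of a pseudoinverse of constant rank [4, Theorem 4.3], which they use to justify the elimination [4, Theorem 2.1]. The purpose of this paper is a simpler proof of the formula. The second theorem is proved as well.

Matrices are real and the norm is Euclidean. The Moore–Penrose pseudoinverse $A^+$ is defined by $AA^+A=A$, $A^+AA^+=A^+$, and the symmetry of $AA^+$ and $A^+A$. Its transpose is written $A^{+T}$. The matrices

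$$P_A=AA^+,\qquad {}_AP=A^+A$$

project orthogonally onto the ranges of $A$ and $A^T$. We put $P_A^\perp=I-P_A$ and ${}_AP^\perp=I-{}_AP$. The defining conditions give at once

$$A^TAA^+=A^T,\qquad A^+=A^TA^{+T}A^+.\tag{1.2}$$

The symbol $\mathbf D$ denotes the Fréchet derivative applied to an arbitrary fixed increment of $\alpha$, so that $\mathbf DA$ is a matrix of the same size as $A$. The formula for $\mathbf DA^+$ will require two rules of calculus. One is the product rule. The other says that where a square matrix function $M$ is differentiable and nonsingular, $M^{-1}$ is differentiable (by Cramer's rule) and

$$\mathbf D(M^{-1})=-M^{-1}\,\mathbf DM\,M^{-1}.\tag{1.3}$$

For the problem (1.1) we take $\Phi$ and $g$ differentiable and keep the two hypotheses of [4]:

**H-1.** The map $g:\mathbb R^s\to\mathbb R^n$ is onto.

**H-2.** The rank of $\Phi(\alpha)$ is the same for all $\alpha\in\Omega$.

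The proof in [4] factors $A(\alpha)$ into two varying matrices of full rank, differentiates their pseudoinverses, and then eliminates the factors. The shortest complete proof previously known to us combines Wedin's decomposition of a difference of pseudoinverses with a norm bound for perturbations that preserve rank (Wedin [10]; see also Stewart [9]).

The algebra behind our proof is classical. The identity in the abstract is a form of MacDuffee's formula [1, Chapter 1], and a case both of Zlobec's formula [11] and of the full rank representation of outer inverses [8]. Karpowicz and Strang [6, Theorem 4] give a related expression for $A^+$ using multipliers that preserve rank. Derivatives of outer inverses with varying range and null space are studied by Boasso [2, Section 6]. The device of making a choice at one point and keeping it nearby already occurs in [4], for a set of independent columns. What we add is the observation that, if the constant multipliers are the factors of $A$ at the point of differentiation, the product rule yields the final formula after a single substitution.

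Section 2 states the variable projection theorem. Section 3 contains all the proofs; the derivative formula occupies only Lemma 3.1 and Theorem 3.2. Section 4 compares the argument with its predecessors.

## 2. Separable least squares problems and the reduced functional

The variable projection functional associated with (1.1) is

$$r_2(\alpha)=\|P^\perp_{\Phi(\alpha)}y\|^2.\tag{2.1}$$

One first finds a critical point or minimizer $\hat\alpha$ of $r_2$, and then solves

$$g(\hat a)=\Phi^+(\hat\alpha)y.\tag{2.2}$$

The next theorem relates the outcome to the original problem.

**Theorem 2.1** (Golub and Pereyra). *Let $\Phi$ and $g$ be differentiable and satisfy H-1 and H-2.*

(a) *Suppose that (2.2) holds. Then $r(\hat a,\hat\alpha)=r_2(\hat\alpha)$. If $\hat\alpha$ is a critical point of $r_2$, then $(\hat a,\hat\alpha)$ is a critical point of $r$. If $\hat\alpha$ minimizes $r_2$ on $\Omega$, then $(\hat a,\hat\alpha)$ minimizes $r$ on $\mathbb R^s\times\Omega$.*

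(b) *Suppose that $(\hat a,\hat\alpha)$ minimizes $r$ on $\mathbb R^s\times\Omega$. Then $\hat\alpha$ minimizes $r_2$ on $\Omega$, and $r_2(\hat\alpha)=r(\hat a,\hat\alpha)$. If all minimizing pairs have the same first component, then (2.2) holds.*

The proof needs the differentiability of $r_2$, and is given at the end of Section 3.

## 3. Derivatives of the pseudoinverse, the projectors, and the residual

Let $A(\alpha)$ be an $m\times n$ matrix function of constant rank $\rho\ge1$ on $\Omega$, and fix $\alpha_0\in\Omega$. Write

$$A(\alpha_0)=FG,$$

where the $\rho$ columns of $F$ are a basis of the column space of $A(\alpha_0)$. The $\rho$ rows of $G$ are then a basis of its row space. Keeping $F$ and $G$ constant, define the matrix functions

$$B=GA^T,\qquad C=A^TF,\qquad M=BAC.$$

The last of these is $\rho\times\rho$.

**Lemma 3.1.** *In this setting, if $A$ is continuous at $\alpha_0$, then near $\alpha_0$ the matrix $M$ is nonsingular and*

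$$A^+=CM^{-1}B.\tag{3.1}$$

*Proof.* The matrix $M(\alpha_0)=(GG^T\,F^TF)^2$ is a product of nonsingular Gram matrices, so $M$ is nonsingular near $\alpha_0$. There the $\rho$ columns of $C=A^TF$ are independent, and hence span the $\rho$-dimensional range of $A^T$. By (1.2) this range contains the columns of $A^+$, so $A^+=CK$ for some $K$. Again by (1.2),

$$MK=BAA^+=GA^TAA^+=B,$$

whence $K=M^{-1}B$. ∎

**Theorem 3.2** (Golub and Pereyra). *Let the $m\times n$ matrix function $A$ have constant rank on the open set $\Omega\subset\mathbb R^k$. At every point $\alpha_0\in\Omega$ where $A$ is Fréchet differentiable, so is $A^+$, and*

$$\mathbf DA^+=-A^+\,\mathbf DA\,A^+ + A^+A^{+T}\,\mathbf DA^T\,P_A^\perp+{}_AP^\perp\,\mathbf DA^T\,A^{+T}A^+.\tag{3.2}$$

*Proof.* If the rank is zero, $A$ and $A^+$ vanish identically. Otherwise (3.1) shows that $A^+$ is differentiable at $\alpha_0$, and the product rule with (1.3) gives

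$$
\begin{aligned}
\mathbf DA^+&=\mathbf DC\,M^{-1}B+CM^{-1}\,\mathbf DB-CM^{-1}\big(\mathbf DB\,AC+B\,\mathbf DA\,C+BA\,\mathbf DC\big)M^{-1}B\\
&=-A^+\,\mathbf DA\,A^+ + CM^{-1}G\,\mathbf DA^T\,P_A^\perp+{}_AP^\perp\,\mathbf DA^T\,FM^{-1}B.
\end{aligned}
$$

The second line collects terms, using $CM^{-1}B=A^+$, $\mathbf DB=G\,\mathbf DA^T$ and $\mathbf DC=\mathbf DA^TF$. At $\alpha_0$ the symmetric projectors $A^+A$ and $AA^+$ fix the rows of $G$ and the columns of $F$, respectively, so

$$G=G(A^+A)^T=BA^{+T},\qquad F=(AA^+)^TF=A^{+T}C.$$

Therefore $CM^{-1}G=A^+A^{+T}$ and $FM^{-1}B=A^{+T}A^+$, which gives (3.2). ∎

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, at $\alpha_0$,*

$$\mathbf DP_A=P_A^\perp\,\mathbf DA\,A^+ +(P_A^\perp\,\mathbf DA\,A^+)^T,\tag{3.3a}$$

$$\mathbf D({}_AP)=A^+\,\mathbf DA\;{}_AP^\perp+(A^+\,\mathbf DA\;{}_AP^\perp)^T.\tag{3.3b}$$

*Proof.* Apply the product rule to $AA^+$ and $A^+A$ and insert (3.2). Then use $A\,{}_AP^\perp=0$, $P_A^\perp A=0$, and $AA^+A^{+T}=A^{+T}=A^{+T}A^+A$. ∎

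In particular, if $\Phi$ is differentiable and satisfies H-2, the residual $P_\Phi^\perp y$ and the functional $r_2=y^TP_\Phi^\perp y$ are differentiable, with

$$\mathbf D(P_\Phi^\perp y)=-P_\Phi^\perp\,\mathbf D\Phi\,\Phi^+y-\Phi^{+T}\,\mathbf D\Phi^T\,P_\Phi^\perp y,\qquad \tfrac12\,\mathbf Dr_2=-y^TP_\Phi^\perp\,\mathbf D\Phi\,\Phi^+y.$$

*Proof of Theorem 2.1.* The two summands in $y-\Phi g=P_\Phi^\perp y+\Phi(\Phi^+y-g)$ are orthogonal. Hence

$$r(a,\alpha)-r_2(\alpha)=\big\|\Phi(\alpha)\big(\Phi^+(\alpha)y-g(a)\big)\big\|^2\ge0.\tag{3.4}$$

(a) By (2.2), the differentiable nonnegative function (3.4) vanishes at $(\hat a,\hat\alpha)$. Its gradient therefore vanishes there too. Thus

$$r(\hat a,\hat\alpha)=r_2(\hat\alpha),\qquad \nabla r(\hat a,\hat\alpha)=(0,\nabla r_2(\hat\alpha)),$$

which proves the first two assertions. If $\hat\alpha$ minimizes $r_2$, then $r(a,\alpha)\ge r_2(\alpha)\ge r_2(\hat\alpha)=r(\hat a,\hat\alpha)$ for all $(a,\alpha)$.

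(b) For each $\alpha\in\Omega$, use H-1 to choose $a_\alpha$ with $g(a_\alpha)=\Phi^+(\alpha)y$. By (3.4) and minimality,

$$r_2(\hat\alpha)\le r(\hat a,\hat\alpha)\le r(a_\alpha,\alpha)=r_2(\alpha).$$

So $\hat\alpha$ minimizes $r_2$. Taking $\alpha=\hat\alpha$ gives equality throughout, and shows that $(a_{\hat\alpha},\hat\alpha)$ is also a minimizing pair. If the first component of such pairs is unique, then $\hat a=a_{\hat\alpha}$, and (2.2) follows. ∎

## 4. Comparisons

Theorem 3.2 makes two assertions: that the derivative exists, and that it has the value (3.2). We compare three earlier ways of establishing them.

**Varying factorization.** The proof in [4] begins with formulas for the cases of full column rank and full row rank. It applies them to two varying factors, one defined through the pseudoinverse of the other. A further lemma and several substitutions remove the derivatives of the factors. In Section 3 the factorization is made at one point only, its factors are never differentiated, and the full rank cases need no separate treatment.

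**Perturbation theory.** For $\tilde A=A+E$, Wedin's decomposition [10] is

$$\tilde A^+-A^+=-\tilde A^+EA^+ +\tilde A^+\tilde A^{+T}E^TP_A^\perp+{}_{\tilde A}P^\perp E^TA^{+T}A^+.\tag{4.1}$$

It holds whatever the ranks, and $\tilde A^+$ occurs on both sides, so it does not by itself give even continuity. A complete proof along these lines has four steps:

1. Derive (4.1).
2. Prove that $\tilde A^+$ stays bounded as $E\to0$ when the ranks agree, usually by a perturbation inequality for the least positive singular value.
3. Use (4.1) to deduce continuity.
4. Use (4.1) again to identify the derivative.

The identity and the bound are stated in [3, equation (4) and Lemma 3.1], and a recent use of the method is [5, Lemma A.3]. In contrast, the right side of (3.1) contains no pseudoinverse. Steps 2 and 3 therefore disappear, and the rank hypothesis enters only through the fact that $\rho$ independent vectors span a space of dimension $\rho$. The perturbation method does supply error bounds for finite $E$, which we do not address.

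**Implicit differentiation.** One can differentiate the defining conditions to find the derivatives of the two projectors, and from these that of $A^+$; see [7, Chapter 8]. This computation presupposes differentiability, which has to be proved by another argument. In Section 3 one identity gives both existence and value, and the projectors come afterwards.

The identity also settles higher regularity. It expresses $A^+$ locally as a rational function of the entries of $A$ with nonvanishing denominator. Hence, if $A$ has constant rank and is of class $C^p$ or real analytic, $A^+$ belongs to the same class.

## References

1. Ben-Israel, A., and T. N. E. Greville, *Generalized Inverses: Theory and Applications*, 2nd ed., Springer, New York (2003).

2. Boasso, E., "Further results on the $(b,c)$-inverse, the outer inverse $A^{(2)}_{T,S}$ and the Moore–Penrose inverse in the Banach context", arXiv:1710.10065 (2017).

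3. Chiumiento, E., and P. Massey, "Geometric approach to the Moore–Penrose inverse and the polar decomposition of perturbations by operator ideals", arXiv:2312.02693 (2023).

4. Golub, G. H., and V. Pereyra, "The differentiation of pseudoinverses and nonlinear least squares problems whose variables separate", Stanford University Report STAN-CS-72-261 (1972). Journal version: SIAM J. Numer. Anal. 10, pp. 413–432 (1973). Theorem numbers and descriptions of proofs refer to the report.

5. Huang, L., "Revisiting CUR perturbation analysis: a local tangent-space expansion", arXiv:2605.13437 (2026).

6. Karpowicz, M. P., and G. Strang, "Generalized inverses of matrix products: from fundamental subspaces to randomized decompositions", arXiv:2602.00386 (2026).

7. Magnus, J. R., and H. Neudecker, *Matrix Differential Calculus with Applications in Statistics and Econometrics*, Wiley, Chichester (1988).

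8. Sheng, X., and G. Chen, "Full-rank representation of generalized inverse $A^{(2)}_{T,S}$ and its application", Comput. Math. Appl. 54, pp. 1422–1430 (2007).

9. Stewart, G. W., "On the perturbation of pseudo-inverses, projections and linear least squares problems", SIAM Review 19, pp. 634–662 (1977).

10. Wedin, P.-Å., "Perturbation theory for pseudo-inverses", BIT 13, pp. 217–232 (1973).

11. Zlobec, S., "An explicit form of the Moore–Penrose inverse of an arbitrary complex matrix", SIAM Review 12, pp. 132–134 (1970).

**Key words:** pseudoinverse, Fréchet derivative, constant rank, full rank factorization, variable projection.
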